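# THE MEMORY REQUIRED BY MARKOVIAN DECISION PROCESSES WITH ANALYTIC RECURSIVE REWARD FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the expected utility of a reward satisfying $g(c_1,c_2,\dots)=F(c_1,g(c_2,\dots))$. The outcomes $c_n$ range over a compact box, $F$ and the utility are real analytic, the utility has positive derivative, $0<\partial F/\partial x<1$, and $g$ is not constant. We prove that a finite-dimensional continuous statistic of the past suffices for optimal control of all finite processes if and only if $F$ is linear fractional in $x$ after a change of scale. Three real numbers and the stage number are then enough. We also determine the number of memory states needed for $\varepsilon$-optimality, in the worst case over finite processes. Its order is one of $1$, $\log(1/\varepsilon)$, $\varepsilon^{-1/2}$, $\varepsilon^{-1}$, $\varepsilon^{-3/2}$ and $\exp\Theta((\log 1/\varepsilon)^{3/2})$, and all six occur.

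## 1. Introduction.

This paper determines how much of the past a decision maker must remember when the reward function is recursive, monotone, contractive and analytic.

A process consists of a finite state set $S$, a finite action set $A$, a law of motion $q$, and a function $r$ which assigns to each transition an outcome in a compact box $C$. A stream of outcomes has the reward
$$g(c_1,c_2,\dots)=F(c_1,F(c_2,F(c_3,\cdots))),$$
and we maximize the expectation of $U(g)$. The aggregator $F(c,x)$ and the utility $U$ are real analytic, with $0<\partial F/\partial x<1$ and $U'>0$, and $g$ is not constant.

We fix $F$ and $U$, let the process vary, and ask two questions.

- What is the least number $D$ of continuous real statistics of the past outcomes which, with the stage number and the state, suffice for optimal control of every process?
- What is the least number $N(\varepsilon)$ of memory states with which every process can be controlled $\varepsilon$-optimally?

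Theorems 4.1, 5.1, 6.1 and 7.1 give the following complete answer under these assumptions. The first column is understood up to an analytic change of the scale of $x$.

| Reward | $D$ | Order of $N(\varepsilon)$ |
|---|---|---|
| $F$ affine in $x$, $U$ affine | $0$ | $1$ |
| $F=\rho(c)+\beta x$, $U$ exponential | $0$ | $\log(1/\varepsilon)$ |
| every other case with $F$ linear fractional in $x$ | $1$, $2$ or $3$ | $\varepsilon^{-D/2}$ |
| $F$ linear fractional in no scale | $\infty$ | $\exp\Theta\big((\log 1/\varepsilon)^{3/2}\big)$ |

Thus, if three statistics do not suffice, no finite number does. Polynomial memory is possible exactly when a finite-dimensional statistic exists. All the remaining rewards share the exponent $3/2$. The bounds concern memory, not computing time, and the processes used for the lower bounds grow as $\varepsilon\to0$.

Recursive rewards go back to Koopmans [12]. Furukawa and Iwamoto [4] extended Blackwell's theory [2] to rewards with a recursiveness, a monotonicity and a Lipschitz property, aiming to isolate what makes stochastic dynamic programming work. Their recursiveness moves an expectation inside the aggregator, and all six of their examples are affine in $x$. Kozachinskiy [13] proved that, for a finite set of outcomes, affine recursions are the only continuous rewards with stationary optimal policies in all finite processes. These results correspond to the first line of the table.

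Outside that line, the usual remedy is to enlarge the state, a method known as invariant imbedding. Jaquette [10] showed that the stage number suffices for the exponential utility of a discounted sum. Kreps [14] studied summaries of the history for general utilities, Iwamoto [7] treated associative rewards, and Bäuerle and Rieder [1] treated general utilities of discounted sums. Non-additive recursions are studied in [8] and [18]. These works construct recursions or enlarged states, but do not decide which aggregators admit an enlargement of finite dimension. Recent structural results concern other models: functionals of an additive return without enlargement [16], history-dependent recursive preferences [6], and evaluations of the stream of expected rewards [19]. To my knowledge, the necessity of the linear fractional form and the sharp orders in the last two lines are new. The order $\varepsilon^{-1/2}$ appears to be new even for the utility of a discounted sum.

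Section 2 fixes notation and Section 3 states the decision problem. In Section 4 we attach a rank to the aggregator, classify the aggregators of finite rank, and give six examples. Section 5 finds the least dimension of an imbedding. Section 6 constructs policies with finite memory and settles the case of finite rank. Section 7 proves the lower bound for infinite rank, which is the hardest step.

## 2. Analytic definitions and notation.

A function is *analytic* on a compact set if it is real analytic on a neighbourhood of that set. We write $P_d$ for the space of real polynomials of degree less than $d$. For functions on an interval, with $G'>0$, put
$$G^*\zeta=\frac{\zeta\circ G}{G'},\qquad [\zeta_1,\zeta_2]=\zeta_1'\zeta_2-\zeta_2'\zeta_1 .$$
These are the pull-back and the bracket of vector fields. The supremum norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the $L^2$ norm for the uniform probability on the interval.

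The letter $B$ denotes a large constant, which may change from line to line. It depends only on $F$, $U$ and fixed choices made from them, and never on the process. The same holds for the constants in $O(\cdot)$. The sign $\asymp$ means that the ratio of the two sides lies in $[1/B,B]$ for small $\varepsilon$.

We use two classical facts (see, for example, [17]).

LEMMA 2.1. (a) (Two-constants theorem.) *Let $\Omega\subset\mathbb C$ be a bounded convex domain, $X\subset\Omega$ a non-degenerate segment and $Y\subset\Omega$ a compact set. There is $0<\omega<1$ such that every bounded holomorphic $f$ on $\Omega$ satisfies*
$$\sup_Y|f|\le(\sup_X|f|)^{\omega}(\sup_\Omega|f|)^{1-\omega}.$$

(b) (Borel–Carathéodory.) *If $f$ is holomorphic for $|z|<R$, $f(0)=0$ and $\operatorname{Re}f\le M$, then $|f(z)|\le4M|z|/R$ for $|z|\le R/2$.*

## 3. Decision problem definitions.

Let $C$ be a product of finitely many non-degenerate compact intervals, and $X_0$ a compact interval. Two assumptions hold throughout.

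ASSUMPTION (I). $F:C\times X_0\to X_0$ is analytic and $0<\partial F/\partial x<1$.

Put $F_c=F(c,\cdot)$. For a *word* $w=c_1\cdots c_n\in C^n$ put $F_w=F_{c_1}\circ\cdots\circ F_{c_n}$ and $|w|=n$. The limit $g(c_1,c_2,\dots)=\lim F_{c_1\cdots c_n}(x)$ is independent of $x$ and continuous on $C^{\mathbb N}$. Its range $X$ is therefore a compact interval, and $F_c(X)\subset X$.

ASSUMPTION (II). $g$ is not constant, and $U$ is analytic on $X$ with $U'>0$.

A *change of scale* is an analytic function $\psi$ on $X$ with $\psi'>0$. It replaces $F_c,g,U$ by $\psi\circ F_c\circ\psi^{-1}$, $\psi\circ g$, $U\circ\psi^{-1}$, and leaves $U(g)$ unchanged. We always arrange that $0\in X$.

A *process* is $(S,A,q,r)$, with $S$ and $A$ finite, transition probabilities $q(s'|s,a)$, and $r:S\times A\times S\to C$. Put $r_n=r(s_n,a_n,s_{n+1})$. A policy $\pi$ may be randomized and may depend on the whole history. Its return is
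$$I(\pi)(s)=E^\pi_s\,U(g(r_1,r_2,\dots)).$$
It is *$\varepsilon$-optimal* if $I(\pi)\ge I(\pi')-\varepsilon$ for all $\pi'$, and *optimal* if this holds with $\varepsilon=0$.

DEFINITION 3.1. An *imbedding of dimension $j$* is a family of continuous maps $\theta:C^n\to\mathbb R^j$, $n\ge0$, with the following property. Every process has an optimal policy in which the law of $a_{n+1}$, given the history, depends only on $n$, $s_{n+1}$ and $\theta(r_1\cdots r_n)$.

DEFINITION 3.2. A policy *has $N$ memory states* if it is generated by variables $m_n\in\{1,\dots,N\}$ through three fixed kernels. They draw $m_1$ given $s_1$, draw $a_n$ given $(s_n,m_n)$, and draw $m_{n+1}$ given $(m_n,s_n,a_n,s_{n+1})$. We denote by $N(\varepsilon)$ the least $N$ such that every process has an $\varepsilon$-optimal policy with $N$ memory states.

The policies constructed below use no randomization. The lower bounds allow it.

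After the outcomes $w$, the utility of the remaining reward is $U_w=U\circ F_w$. Only its class under increasing affine maps matters. We use two representatives,
$$u_w=\frac{U_w-U_w(0)}{U_w'(0)},\qquad \bar U_w=\frac{U_w-\operatorname{mean}U_w}{\|U_w-\operatorname{mean}U_w\|_2}.$$

A change of scale may destroy the inequality $\partial F/\partial x<1$, but the following estimates survive. Part (b) is the linearization of Koenigs [11].

LEMMA 3.1. (a) *In every scale there are $K<1$ and a bounded convex complex neighbourhood $\Omega$ of $X$ with the following property. For $|w|=n$, each of $G=F_w$ and $G=U_w$ is holomorphic on $\Omega$, and*
$$|G(z)|\le B,\qquad B^{-n-1}\le|G'(z)|\le BK^n,\qquad |G'(z)|\le B|G'(z')|\qquad(z,z'\in\Omega).$$
*Moving every letter of $w$ by at most $\delta$ changes $U_w$ by at most $B\delta$ on $X$.*

(b) *For each non-empty word $v$ there is a scale in which $F_v(x)=\lambda x$, with $0<\lambda<1$.*

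PROOF. Begin in the original scale. Take for $\Omega$ the set of points within a small distance of $X$, so that $1/B\le|F_c'|\le K<1$ and $|F_c''|\le B$ on $\Omega$. Then $F_c(\Omega)\subset\Omega$. The chain rule gives the bounds on $F_w'$, and also $|F_w''/F_w'|\le B\sum K^i$, which yields the third inequality. Moving the $i$-th letter changes $F_w$ by at most $BK^{i-1}\delta$. After shrinking $\Omega$, composition with $U$, $\psi$ or $\psi^{-1}$ changes only the constants.

For (b), let $p$ be the fixed point of $F_v$ and $\lambda=F_v'(p)$. The product $\prod_{i\ge0}\big(F_v'(F_v^i(z))/\lambda\big)$ converges uniformly on $\Omega$ and is positive on $X$. Hence $\psi=\lim\lambda^{-n}(F_v^n-p)$ is a change of scale, and $\psi\circ F_v=\lambda\psi$. ∎

In particular, the denominator of $\bar U_w$ is comparable to $U_w'(0)$. Therefore
$$|\bar U_w|\le B,\qquad 1/B\le|\bar U_w'|\le B\qquad\text{on }\Omega. \tag{3.1}$$

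For a given process put $W(s,w)=\sup_\pi E_s^\pi U_w(g)$. Conditioning on the first transition gives
$$W(s,w)=\max_a\sum_{s'}q(s'|s,a)\,W(s',w\,r(s,a,s')).$$
Let $f(s,w)$ be the first maximizing action. Since $U_{wc}=U_w\circ F_c$, it depends on $w$ only through $u_w$.

Let $\pi_w$ be the policy which takes the action $f(s,wv)$ in state $s$ after the outcomes $v$. It attains $W(s,w)$, because $|W(s',wv)-U_{wv}(x)|\le BK^{|v|}$ for all $s'$ and $x$. In particular $\pi_\emptyset$ is optimal. We write $\mu_{s,w}$ for the law of $g$ under $\pi_w$ started at $s$.

## 4. The rank of an aggregator.

Let $T_w$ be the linear span of the functions $\zeta_t=(\partial F_w/\partial t)/F_w'$ on $X$, where $t$ runs over the real coordinates of $w$. Such fields are familiar in discrete-time control theory [9]. The chain rule gives
$$T_{wv}=F_v^*T_w+T_v. \tag{4.1}$$
The *rank* of $F$ is $d=\sup_w\dim T_w$. It is at least one, since $g$ is not constant.

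Let $\mathfrak g$ be the span of all the $T_w$, and put
$$\mathfrak a=\{\zeta\in\mathfrak g:\ \zeta U'\in\operatorname{span}(1,U)\},\qquad D=\dim\mathfrak g-\dim\mathfrak a .$$
Clearly $\dim\mathfrak a\le2$. The numbers $d$ and $D$ do not depend on the scale. Theorem 5.1 will show that $D$ has the meaning given to it in the Introduction.

The next theorem is a version, for contractions, of Lie's classification of the transformation groups of the line [15].

THEOREM 4.1. *The rank is finite if and only if all the $F_c$ are linear fractional in some scale. In that case $d\le3$, and there is a scale in which $\mathfrak g=P_d$, $F_c^*P_d=P_d$, and*

- *$F_c(x)=\rho(c)+\beta x$ if $d=1$;*
- *$F_c(x)=\rho(c)+\beta(c)x$ if $d=2$;*
- *$F_c$ is linear fractional if $d=3$.*

PROOF. If all the $F_c$ are linear fractional, then $T_w\subset P_3$.

Conversely, let $d<\infty$, and call $w$ *full* if $\dim T_w=d$. If $w$ and $v$ are full, (4.1) forces $F_v^*T_w=T_v$. So all full words have the same space $T$, and $F_v^*T=T$ for full $v$. For arbitrary $w$ and full $v$, (4.1) gives $F_v^*T_w\subset T$, whence $T_w\subset T$. Thus $\mathfrak g=T$. Applying (4.1) to $vc$ gives $F_c^*\mathfrak g=\mathfrak g$.

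Equality of the mixed derivatives of $F_w$ gives $\partial_{t'}\zeta_t-\partial_t\zeta_{t'}=[\zeta_t,\zeta_{t'}]$. The left side lies in $\mathfrak g$. Taking $w$ full, we see that $\mathfrak g$ is closed under brackets.

The common zeros of $\mathfrak g$ in $X$ form a finite set, which every $F_c$ maps into itself. If it were non-empty, it would contain every value of $g$. So it is empty.

Choose a scale in which some $F_c$ is $x\mapsto\lambda x$. The operator $\zeta(x)\mapsto\zeta(\lambda x)$ preserves $\mathfrak g$ and multiplies the Taylor coefficients by the distinct numbers $\lambda^j$. Since $\mathfrak g$ has finite dimension, it is spanned by monomials. It contains $1$, because $0$ is not a common zero. The bracket with $1$ is differentiation, so $\mathfrak g=P_d$. If $d\ge4$, then $[x^{d-1},x^2]=(d-3)x^d$ does not lie in $P_d$. Hence $d\le3$.

Let $G=F_c$. We know that $G^j/G'\in P_d$ for $0\le j<d$, the exponent denoting a power. If $d=1$, both $G'$ and $\partial G/\partial c$ are constant in $x$, which gives the first form. If $d\ge2$, write $G=Q/P$ with $P=1/G'$ and $Q=G/G'$.

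For $d=2$ this makes $G$ linear fractional. Then $P$ is a multiple of the square of the denominator of $G$, so that denominator is constant.

For $d=3$, suppose $G$ has degree two. Then $P$ and $Q$ are coprime. Since $Q^2/P=G^2/G'\in P_3$, the polynomial $P$ is constant and $Q$ has degree at most one, a contradiction. ∎

When $d<\infty$ we work in the scale of this theorem.

COROLLARY. *$D=0$ exactly in the following two cases, up to a change of scale.*

(A) *All the $F_c$ and $U$ are affine. Then $u_w(x)=x$.*

(E) *$F_c(x)=\rho(c)+\beta x$, and $U$ is an affine function of $e^{\gamma x}$ with $\gamma\ne0$. Then $u_w(x)=(e^{\gamma\beta^nx}-1)/(\gamma\beta^n)$, where $n=|w|$.*

PROOF. If $D=0$, then $d\le2$ and $1\in\mathfrak a$, so $U$ is affine or exponential. If $d=2$, then also $x\in\mathfrak a$, which excludes the exponential. The converse is immediate. ∎

In the following examples $X_0=[0,2]$, and $C=[0,1]$ unless stated otherwise.

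EXAMPLE 1. (Discounted sum) Let $F_c(x)=c+x/2$ and $U(x)=x$. This is case (A).

EXAMPLE 2. (Exponential utility) With the same $F$ and $U(x)=-e^{-x}$ we obtain case (E).

EXAMPLE 3. (General utility) With the same $F$, every $U$ which is neither affine nor exponential has $D=1$.

EXAMPLE 4. (Variable discount) Let $F_c(x)=c_1+c_2x$ on $C=[0,1]\times[1/4,1/2]$, so that $\mathfrak g=P_2$. For $U(x)=x+x^3$, comparing coefficients shows that no non-zero $\zeta\in P_3$ has $\zeta U'\in\operatorname{span}(1,U)$. Hence $D=2$.

EXAMPLE 5. (Continued fraction) Let $F_c(x)=c+x/(2+2x)$. Then $\mathfrak g$ contains $(1+x)^2$ and its pull-backs, which are multiples of $(1+c+(3/2+c)x)^2$. So $\mathfrak g=P_3$. We get $D=1$ for $U(x)=x$, and $D=3$ for $U(x)=x+x^3$.

EXAMPLE 6. (Logarithmic aggregator) Let $F_c(x)=c+\frac12\log(1+x)$. Then $\mathfrak g$ contains $1/(F_0^i)'$ for every iterate $F_0^i$, $i\ge1$. These functions extend analytically to $[0,\infty)$, and each grows faster than the preceding one. Hence $d=D=\infty$ for every $U$.

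## 5. Existence of a finite-dimensional imbedding.

LEMMA 5.1. *Let $D<\infty$. There are continuous maps $\theta:C^n\to\mathbb R^D$ and functions $u_n(\theta,x)$ on $\mathbb R^D\times X$ such that:*

(a) *$u_w=u_{|w|}(\theta(w),\cdot)$ and $|\theta(w)|\le B$;*

(b) *$u_n$ is smooth, and its first and second $\theta$-derivatives are bounded by $B$;*

(c) *$|\theta(wv)-\theta(w'v)|\le B|\theta(w)-\theta(w')|$ for all $v$, whenever $|w|=|w'|$.*

PROOF. The Corollary covers $D=0$. Otherwise write
$$F_w(x)=x_w+\frac{b_wx}{1+\kappa_wx}.$$
By Lemma 3.1 the triples $(x_w,b_w,\kappa_w)$ are bounded, and $1+\kappa_wx\ge1/B$ on $X$.

In each case below we express $u_w$ through $\theta(w)$, and $\theta(wv)$ through $\theta(w)$ and the triple of $v$. The expressions are smooth near the compact closure of the set of arguments which occur. Multiplying them by smooth cut-off functions then gives (a)–(c).

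*Case 1: $D=d$.* Let $\theta(w)$ consist of the first $d$ entries of the triple. The other entries are known, since $\kappa_w=0$ if $d\le2$, and $b_w=\beta^{|w|}$ if $d=1$. With $y=x/(1+\kappa_wx)$ we have
$$u_w(x)=\frac{y}{U'(x_w)}\int_0^1U'(x_w+tb_wy)\,dt .$$
The triple of $wv$ is
$$\Big(x_w+\frac{b_wx_v}{1+\kappa_wx_v},\ \ \frac{b_wb_v}{(1+\kappa_wx_v)^2},\ \ \kappa_v+\frac{\kappa_wb_v}{1+\kappa_wx_v}\Big).$$

*Case 2: $0<D<d$, and $U$ is linear fractional.* Here $D=1$, since for $d=3$ both $1/U'$ and $U/U'$ lie in $\mathfrak a$. Define $\theta(w)$ by $u_w(x)=x/(1+\theta(w)x)$. The denominator lies in $[1/B,B]$, and
$$\theta(wv)=\kappa_v+\frac{\theta(w)b_v}{1+\theta(w)x_v}.$$

*Case 3: $0<D<d$, and $U$ is not linear fractional.* Take $0\ne\zeta\in\mathfrak a$, say $\zeta U'=\alpha+\gamma U$. Then $\zeta U''/U'=\gamma-\zeta'$.

Suppose that $\zeta(z)=0$ for some $z\in X$. Then $\zeta=(x-z)(\gamma+k(x-z))$ for some $k$, and $U''/U'=-2k/(\gamma+k(x-z))$. This would make $U$ linear fractional. So no non-zero element of $\mathfrak a$ has a zero in $X$. It follows that $\dim\mathfrak a=1$ and $D=d-1$.

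Put $\zeta_w=F_w^*\zeta$, $t=1/\zeta_w(0)$ and $P=t\zeta_w=1+p_1x+p_2x^2$. By Lemma 3.1, $t$ is bounded and $1/B\le P\le B$ on $X$. From $\zeta_wU_w'=\alpha+\gamma U_w$ we get
$$u_w''/u_w'=(\gamma t-P')/P,$$
which determines $u_w$.

If $d=2$, then $p_1=t\zeta'$ and $p_2=0$, and we take $\theta=t$. If $d=3$, we take $\theta=(t,p_1)$. This determines $p_2$, because a linear fractional pull-back preserves the discriminant, so that $p_1^2-4p_2=t^2\operatorname{disc}\zeta$. The values of $t$ and $p_1$ for $wv$ are $tb_v/P(x_v)$ and $2\kappa_v+b_vP'(x_v)/P(x_v)$. ∎

All our lower bounds use one test process. It leads different pasts to a common state, as in [13], and there offers the lotteries of the spherical scoring rule [5].

LEMMA 5.2. *Let $w_1,\dots,w_J$ have lengths between $2$ and $n$, and let $\|\bar U_{w_i}-\bar U_{w_j}\|_2\ge\delta>0$ for $i\ne j$. Put $\Delta=B^{-n}\delta^2$, with $B$ large enough. There is a process in which chance picks $i$ uniformly, produces $w_i$, and arrives at a state $s_*$ common to all $i$. Only the action at $s_*$ matters, and given $i$, action $i$ is better than every other action by at least $\Delta$. Consequently*
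$$N(\Delta/2)\ge J/2 .$$

PROOF. Let $B_0$ bound all the $|\bar U_w|$. Let $\nu_j$ have density $1+\bar U_{w_j}/B_0$ with respect to the uniform probability on $X$. Then
$$\int U_{w_i}\,d(\nu_i-\nu_j)=\frac{\|U_{w_i}-\operatorname{mean}U_{w_i}\|_2}{2B_0}\,\|\bar U_{w_i}-\bar U_{w_j}\|_2^2\ge2\Delta\qquad(i\ne j).$$
The values of $g$ on eventually constant streams are dense in $X$. Replace the $\nu_j$ by finitely supported laws on such values, so close to them that the left side remains at least $\Delta$.

Join the initial state to $s_*$ by $J$ disjoint paths which produce the $w_i$. Let action $j$ at $s_*$ draw a stream according to the $j$-th law. Each stream is produced by a finite path ending in a loop. This is the required process.

For a policy with $N$ memory states, let $m$ be the memory on arrival at $s_*$. The probability of the correct action is
$$\frac1J\sum_i\sum_mP(m\mid i)\,P(a=i\mid s_*,m)\le\frac NJ .$$
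If $N<J/2$, the loss exceeds $\Delta/2$. ∎

LEMMA 5.3. *For each integer $1\le j\le D$ there are $n\ge2$ and a $j$-dimensional cube in $C^n$ on which $w\mapsto\bar U_w\in L^2$ is bi-Lipschitz.*

PROOF. A variation of $w$ with field $\zeta\in T_w$ changes $U_w$ at the rate $U_w'\zeta$. The derivative of $\bar U_w$ is a positive multiple of the component of $U_w'\zeta$ orthogonal to $\operatorname{span}(1,U_w)$. So the differential has rank at least $\dim T_w-2$, which suffices if $d=\infty$.

If $d<\infty$, take $w$ full. Then $T_w=F_w^*\mathfrak g$, and the fields giving a zero derivative form $F_w^*\mathfrak a$. The rank is therefore $D$.

By (4.1) we may take $|w|\ge2$. By lower semicontinuity of the rank we may take $w$ in the interior of $C^n$. Now restrict the map to a small cube on whose directions the differential is injective. ∎

THEOREM 5.1. *Under Assumptions* (I) *and* (II), *an imbedding of finite dimension exists if and only if all the $F_c$ are linear fractional in some scale. The least dimension is then $D\le3$. It is attained by an imbedding in which $\theta(wc)$ is a function of $|w|$, $\theta(w)$ and $c$.*

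PROOF. Let $D<\infty$. The optimal action $f(s,w)$ depends only on $s$ and $u_w$. So Lemma 5.1 gives an imbedding of dimension $D$, and part (c) of that lemma gives the updating rule.

Suppose that there is an imbedding of dimension $j-1$, where $j\le D$. A $j$-dimensional cube has no continuous injection into $\mathbb R^{j-1}$. Hence two distinct words in the cube of Lemma 5.3 have the same statistic. In the test process for these two words, a policy based on the statistic acts alike after both, and is not optimal. Theorem 4.1 completes the proof. ∎

In particular, every process has an optimal Markov policy exactly in cases (A) and (E).

## 6. Policies with finite memory.

Suppose we are given a horizon $H$ and *rounding maps* $R_{n,s}:C^n\to C^n$, for $1\le n\le H$ and $s\in S$. Assume that $R_{n,s}$ takes at most $N_n$ values.

Consider the policy which keeps a substitute $\hat w_n$ for the true word $w_n=r_1\cdots r_n$:
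$$\hat w_0=\emptyset,\qquad a_n=f(s_n,\hat w_{n-1}),\qquad \tilde w_n=\hat w_{n-1}r_n,\qquad \hat w_n=R_{n,s_{n+1}}(\tilde w_n).$$
After stage $H$ it repeats a fixed action. It stores only $n$ and the position of $\hat w_n$ in the range of $R_{n,s_{n+1}}$. So it has $2+\sum_nN_n$ memory states.

LEMMA 6.1. *From every initial state, the loss of this policy is at most*
$$BK^H+\sum_{n=1}^HE\int U_{w_n}\,d(\mu_{s_{n+1},\tilde w_n}-\mu_{s_{n+1},\hat w_n}). \tag{6.1}$$

PROOF. Write the $n$-th integral as $\tilde Y_n-Y_n$, where $Y_n=\int U_{w_n}\,d\mu_{s_{n+1},\hat w_n}$. Then $Y_0$ is the optimal return. The definition of $\pi_w$ gives $E\tilde Y_n=EY_{n-1}$. Finally $|Y_H-U(g)|\le BK^H$. Summing gives the result. ∎

THEOREM 6.1. *Let Assumptions* (I) *and* (II) *hold, and let $D<\infty$.*

(a) *In case* (A), *$N(\varepsilon)=1$.*

(b) *In case* (E), *$N(\varepsilon)\asymp\log(1/\varepsilon)$.*

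(c) *If $D\ge1$, then $N(\varepsilon)\asymp\varepsilon^{-D/2}$.*

PROOF. In case (A), $f(s,w)$ does not depend on $w$. This proves (a).

*Upper bounds.* We round the statistic and the slope of the value together, following Dudley's method of approximating convex bodies [3]. Fix $n$ and $s$. For $w\in C^n$ put
$$\phi_w(\theta)=\int u_n(\theta,x)\,d\mu_{s,w}(x),\qquad p(w)=\nabla\phi_w(\theta(w)).$$
Let $B_1$ bound the Hessians of all the $\phi_w$. Optimality of $\pi_w$ gives $\phi_w(\theta(w))\ge\phi_{w'}(\theta(w))$. Expand the right side about $\theta(w')$, and add the same inequality with $w$ and $w'$ exchanged. We obtain
$$\langle p(w)-p(w'),\theta(w)-\theta(w')\rangle\ge-B_1|\theta(w)-\theta(w')|^2 .$$
Hence the bounded map $z(w)=p(w)+(B_1+1)\theta(w)\in\mathbb R^D$ satisfies
$$|\theta(w)-\theta(w')|+|p(w)-p(w')|\le B|z(w)-z(w')|. \tag{6.2}$$

Put $\delta_n=\varepsilon^{1/2}K^{-n/4}$, and let $H$ be the last $n$ with $\delta_n\le1$. Then $H=O(\log1/\varepsilon)$ and $K^H=O(\varepsilon^2)$. Divide the range of $z$ into $O(\delta_n^{-D})$ cells of diameter at most $\delta_n$. Choose one word for each cell, and let $R_{n,s}$ send $w$ to the word chosen for the cell of $z(w)$. The number of memory states is $O(\varepsilon^{-D/2})$ if $D\ge1$, and $O(\log1/\varepsilon)$ if $D=0$.

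We pass from $w_n$ to $\hat w_n$ by replacing $\tilde w_kr_{k+1}\cdots r_n$ with $\hat w_kr_{k+1}\cdots r_n$, for $k=1,\dots,n$. By (6.2) and Lemma 5.1 (c),
$$|\theta(w_n)-\theta(\hat w_n)|\le B\sum_{k\le n}\delta_k=O(\delta_n).$$
At $\theta(\hat w_n)$ the function $\phi_{\tilde w_n}-\phi_{\hat w_n}$ is non-positive, and by (6.2) its gradient there is $O(\delta_n)$. Its value at $\theta(w_n)$ is therefore at most $B\delta_n^2$.

The $n$-th integral in (6.1) is $U_{w_n}'(0)$ times this value, so it is at most $BK^n\delta_n^2=B\varepsilon K^{n/2}$. The total loss is $O(\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/B$ proves both upper bounds.

*Lower bounds.* If $D\ge1$, Lemma 5.3 supplies $\delta^{-D}/B$ words of a fixed length whose $\bar U_w$ are $\delta$-separated. Lemma 5.2 gives $N(\delta^2/B)\ge\delta^{-D}/B$.

In case (E), consider $(e^{tx}-1)/t$, normalized to have mean zero and norm one. This is a smooth curve in $L^2$. Its derivative at $t=0$ is not zero, since $x^2\notin P_2$. Take one word of each length from a large fixed $n_0$ to $n$. Their $\bar U_w$ are $(\beta^n/B)$-separated. Lemma 5.2 gives $N(B^{-n})\ge(n-n_0)/2$. ∎

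THEOREM 6.2. *Under Assumptions* (I) *and* (II), *$\log N(\varepsilon)=O((\log1/\varepsilon)^{3/2})$, whatever the rank.*

PROOF. Put $L=\log(1/\varepsilon)$, $\delta=\varepsilon^2$ and $\ell=\lceil\sqrt L\rceil$. We first cover $\{U_w:|w|=n\}$ by $\exp O(L^{3/2})$ sets of diameter $O(\delta)$ in the supremum norm on $X$.

Write $w=w'v$ with $|v|=\min(n,\ell)$. Round the letters of $v$ to a grid of mesh $\delta$, obtaining $\hat v$. This changes $U_w$ by $O(\delta)$, and there are $\exp O(\ell L)$ possible words $\hat v$. If $n\le\ell$, the cover is complete.

Otherwise, $U_{w'}$ is bounded and holomorphic on a disc of fixed radius about $F_{\hat v}(0)$, while $F_{\hat v}(X)$ has length $O(K^\ell)$. On that interval $U_{w'}$ is within $\delta$ of a Taylor polynomial of degree $O(L/\ell)$. After rescaling the disc to radius one, the coefficients are bounded. Rounding them to multiples of $\delta/L$ leaves $\exp O(L^2/\ell)$ polynomials. This gives the cover.

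Let $R_{n,s}$ round according to this cover, and take $H=O(L)$ with $K^H\le\delta$. Composition on the right does not increase the supremum norm, so $\|U_{w_n}-U_{\hat w_n}\|=O(n\delta)$. The $n$-th integral in (6.1) would be non-positive with $U_{\hat w_n}$ in place of $U_{w_n}$. Hence the loss is $O(H^2\delta)$, which is less than $\varepsilon$ for small $\varepsilon$. ∎

## 7. Aggregators of infinite rank.

Throughout this section $d=\infty$. For large $m$ we shall find $\exp(m^3/2)$ words of length $O(m^2)$ whose utilities are at least $\exp(-O(m^2))$ apart. The main point is to show that $m$ parameters of the past move $m$ Taylor coefficients of the utility independently, with a good bound on the Jacobian.

LEMMA 7.1. *There are a scale, numbers $\alpha>0$ and $0<\lambda\le10^{-4}$, and an analytic curve $w(\tau)$, $-1\le\tau\le1$, of words of a fixed length, such that $G_\tau=F_{w(\tau)}$ satisfies*
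$$G_0(x)=\lambda x,\qquad G_\tau(x)=\lambda\big(x+\alpha\tau x^2+\alpha\tau x^3+O(x^4)\big).$$

PROOF. Take $v$ in the interior of some $C^n$ with $\dim T_v\ge4$. The Wronskian of four independent analytic functions in $T_v$ has no zero on some subinterval of $X$. Since $X$ is the range of $g$, there is an interior word $v'$ with $F_{v'}(X)$ inside this subinterval. The fixed point of $F_{v'v}$ then lies there too.

As $T_{v'v}\supset T_v$, the map from $w$ to the Taylor coefficients of $F_w$ of orders $0,1,2,3$ at that fixed point is a submersion at $v'v$. This property does not depend on the scale. Linearize $F_{v'v}$ by Lemma 3.1 (b) and apply the implicit function theorem. Finally, prefix copies of $v'v$ to make $\lambda\le10^{-4}$. ∎

Replace $\tau$ by a small multiple of itself. We may then suppose that $G_\tau(x)$ is holomorphic for $|\tau|\le2$ and for $x$ in a closed disc $|x|\le\eta_0$ inside $\Omega$, and that $|G_\tau(x)-\lambda x|\le\lambda|x|^2/\eta_0$ there.

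For a complex sequence $t=(t_0,t_1,\dots)$ with $\|t\|\le2$, put
$$h_t=\lim_{n\to\infty}\lambda^{-n}G_{t_{n-1}}\circ\cdots\circ G_{t_0}=x+\sum_{a\ge1}h^{(a)}(t)\,x^{a+1}. \tag{7.1}$$
The $n$-th term has the form $x\prod_{k<n}(1+\epsilon_k)$ with $|\epsilon_k|\le(2\lambda)^k$. So the $h_t$ are uniformly bounded on the disc, and the error after $n$ terms is $O((2\lambda)^n)$.

Write $\partial_k=\partial/\partial t_k$, and let $\sigma$ be the shift of sequences. For $\|t\|\le1$ define
$$\xi(t,x)=(\partial_0h_t)(h_t^{-1}(x))=\sum_{a\ge1}\xi_a(t)\,x^{a+1}.$$
This function is bounded on a fixed disc, so $|\xi_a|\le B^a$. The coordinates $t_k$ with $k\ge n$ affect $\xi_a$ by at most $B^a(2\lambda)^n$. This justifies the use of the chain rule in infinitely many variables below.

We have $\xi_1(0)=\xi_2(0)=\alpha$. By the Schwarz lemma, after one more rescaling of $\tau$,
$$|\xi_1(t)|\ge1/B,\qquad|\xi_2(t)|\ge1/B\qquad(\|t\|\le1). \tag{7.2}$$

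From $h_t=\lambda^{-k}h_{\sigma^kt}\circ G_{t_{k-1}}\circ\cdots\circ G_{t_0}$ we obtain
$$\partial_kh_t=\xi^{[k]}\circ h_t,\qquad \xi^{[k]}(x)=\sum_{a\ge1}\lambda^{ak}\xi_a(\sigma^kt)\,x^{a+1}. \tag{7.3}$$
For $k\ge1$ the field $\xi^{[k]}$ does not depend on $t_0$. Thus $\partial_k\partial_0h_t=\partial_0\partial_kh_t$ reads $\partial_k\xi=[\xi^{[k]},\xi]$. In terms of coefficients,
$$\partial_k\xi_j(t)=\sum_{a+b=j,\ a,b\ge1}(a-b)\,\lambda^{ak}\,\xi_a(\sigma^kt)\,\xi_b(t)\qquad(k\ge1). \tag{7.4}$$

We shall solve these equations for the products $\xi_a\xi_b$ by means of the next lemma.

LEMMA 7.2. *Let $M=(\lambda^{ai}\chi_{ai})_{1\le a,i\le n}$, where $\frac12\kappa_a^{i+1}\le|\chi_{ai}|\le2\kappa_a^{i+1}$ for some numbers $1\le\kappa_a\le2$. Then $M$ is invertible, the entries of $M^{-1}$ have modulus at most $\exp O(n^2)$, and $|\det M|\ge\exp(-O(n^3))$.*

PROOF. Reverse the columns by putting $i=n+1-l$. Then
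$$\lambda^{ai}=\lambda^{a(n+1)-a^2/2}\,\lambda^{(a-l)^2/2}\,\lambda^{-l^2/2}.$$
Divide row $a$ by $\lambda^{a(n+1)-a^2/2}\chi_{a,n+1-a}$ and column $l$ by $\lambda^{-l^2/2}$. The new matrix has unit diagonal. In each row, the moduli of the other entries sum to at most $8\sum_{j\ge1}2^j\lambda^{j^2/2}<1/2$. So the entries of its inverse have modulus at most $2$. Undoing the scalings bounds $M^{-1}$, and hence $\det M^{-1}$. ∎

LEMMA 7.3. *Put $\mathcal J(t)=\det(\partial_kh^{(a)}(t))_{1\le a,k\le m}$. For all large $m$ there is a real sequence $t^*$ with $\|t^*\|\le1/2$ and*
$$|\mathcal J(t^*)|\ge\exp(-O(m^3)).$$

PROOF. We look for a past which varies so slowly that every $\xi_a(\sigma^kt)$, $a\le m$, is nearly constant over a long range of $k$.

Put $\delta=m^{-16}$. For $y=(y_0,\dots,y_m)\in\mathbb C^{m+1}$ with $\|y\|\le1$, and with $y_i=0$ for $i>m$, define
$$t_k(y)=\sum_{i\le k}\binom ki\delta^i(1-\delta)^{k-i}y_i,\qquad (Qy)_i=(1-\delta)y_i+\delta y_{i+1}.$$
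Then $\|t(y)\|\le\|y\|$ and $\sigma t(y)=t(Qy)$. Also $\|Qy\|\le\|y\|$ and $\|Q^ky-y\|\le2k\delta\|y\|$. The functions $f_a(y)=\xi_a(t(y))$ are holomorphic and bounded by $B^a$.

Call $y$ *$j$-regular* if $\|y\|\le1/4$ and, for all $a\le j$,
$$|f_a(y)|\ge e^{-m^4},\qquad\Big|\frac{f_a(z)}{f_a(y)}-1\Big|\le m^{10}\|z-y\|\quad\text{whenever }\|z-y\|\le m^{-10}.$$
All constants below are independent of $j\le m$ and of $m$.

*Step 1. If $3\le j\le m$, $y$ is $(j-1)$-regular, $a+b=j$ and $a\ne b$, then*
$$|f_a(y)f_b(y)|\le\exp(O(j^2))\,\delta^{-j}\max_{1\le i<j}\Big|\frac{\partial f_j}{\partial y_i}(y)\Big|. \tag{7.5}$$

By (7.4) and the chain rule, for $1\le i<j$,
$$\delta^{-i}\frac{\partial f_j}{\partial y_i}(y)=\sum_{a+b=j}(a-b)f_a(y)f_b(y)\,\lambda^{ai}\chi_{ai},$$
where
$$\chi_{ai}=\sum_{k\ge i}\binom ki\big((1-\delta)\lambda^a\big)^{k-i}\,\frac{f_a(Q^ky)}{f_a(y)}.$$
If every quotient in this sum were $1$, the sum would be $\kappa_a^{i+1}$, with $\kappa_a=(1-(1-\delta)\lambda^a)^{-1}\in[1,2]$.

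For $k\le m^5$ we have $\|Q^ky-y\|\le m^{-11}$, so the quotient is within $1/m$ of $1$. For $k>m^5$ its modulus is at most $B^me^{m^4}$, while the weights sum to at most $\sum_{k>m^5}2^k\lambda^{k-m}\le e^{-m^5}$. Hence $\chi_{ai}=\kappa_a^{i+1}(1+O(1/m))$. Lemma 7.2 with $n=j-1$ gives (7.5).

*Step 2. If $y$ is $j$-regular, then $|f_i(y)|\ge\exp(-O(m^2))$ for all $i\le j$.*

Put $A_i=-\log|f_i(y)|$. By (7.2), $A_1,A_2\le B$. Regularity bounds the first derivatives of $f_i$ at $y$ by $m^{10}|f_i(y)|$. For $i\ge3$, apply (7.5) with $i$ in place of $j$, with $b=\lfloor i/2\rfloor+1$ and $a=i-b$. This gives
$$A_i\le A_a+A_b+O(i^2+i\log m),\qquad 1\le a<b\le3i/4 .$$
Iterate this inequality. At depth $l$ the indices have sum at most $m$, and each is at most $(3/4)^lm$. The depth is $O(\log m)$, and there are at most $m$ terminal terms. So $A_i\le O(m^2+m\log^2m)=O(m^2)$.

*Step 3. For each $2\le j\le m$ there is a $j$-regular point of norm at most $j/(4m)$.*

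For $j=2$ take $y=0$. Suppose that $y$ is such a point for $j-1$. By Step 2 and (7.5), some first derivative of $f_j$ at $y$ has modulus at least $\exp(-O(m^2))$. Cauchy's inequality gives a point $y'$ with $\|y'-y\|=m^{-11}$ and $|f_j(y')|\ge\exp(-O(m^2))$.

For $a<j$, regularity gives $|f_a(y')|\ge|f_a(y)|/2$. Thus the product $\Pi=f_1\cdots f_j$ satisfies $|\Pi(y')|\ge\exp(-O(m^3))$. On the other hand, $\Pi$ and all its subproducts are bounded by $\exp O(m^2)$.

Let $y''$ maximize $|\Pi(z)|\exp(-m^5\|z-y'\|)$ over $\|z\|\le1/2$. Then $\|y''-y'\|=O(m^{-2})$, so $\|y''\|\le j/(4m)$. Moreover $|\Pi(y'')|\ge|\Pi(y')|$, whence $|f_a(y'')|\ge\exp(-O(m^3))$ for each $a\le j$.

By maximality, $|\Pi(z)|\le e\,|\Pi(y'')|$ for $\|z-y''\|\le m^{-5}$. The Schwarz lemma, applied on complex lines through $y''$, shows that $\Pi$ has no zero within distance $m^{-5}/4$ of $y''$. On that polydisc $\log(f_a/f_a(y''))$ is holomorphic, and its real part is at most $O(m^3)$. By Lemma 2.1 (b), its modulus is $O(m^8)\|z-y''\|$ on the polydisc of half the radius. Hence $y''$ is $j$-regular when $m$ is large.

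The constants do not accumulate in this induction, because Step 2 uses only the definition of regularity.

*Step 4.* Let $y$ be $m$-regular and $t=t(y)$. Composition with $h_t$ acts on the coefficients of $x^2,\dots,x^{m+1}$ by a triangular matrix with unit diagonal. So (7.3) gives
$$\mathcal J(t)=\det\big(\lambda^{ak}\xi_a(\sigma^kt)\big)=\prod_{a\le m}f_a(y)\cdot\det\big(\lambda^{ak}(1+O(1/m))\big).$$
By Step 2 and Lemma 7.2, $|\mathcal J(t)|\ge\exp(-O(m^3))$.

It remains to make $t$ real. The function $z\mapsto\mathcal J(\operatorname{Re}t+z\operatorname{Im}t)$ is holomorphic for $|z|<3$, is bounded there by $\exp O(m^2)$, and equals $\mathcal J(t)$ at $z=\sqrt{-1}$. By Lemma 2.1 (a), its modulus is at least $\exp(-O(m^3))$ at some $z\in[-1,1]$. This gives $t^*$. ∎

THEOREM 7.1. *Let Assumptions* (I) *and* (II) *hold. If there is no scale in which all the $F_c$ are linear fractional, then*
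$$\log N(\varepsilon)\asymp(\log1/\varepsilon)^{3/2}.$$

PROOF. By Theorem 4.1 the hypothesis means that $d=\infty$. The upper bound is Theorem 6.2.

Let $m$ be large and even. Consider the real map
$$\Phi:(t_1,\dots,t_m)\mapsto(h^{(1)}(t),\dots,h^{(m)}(t)),$$
with the other coordinates fixed at their values in $t^*$. By Cauchy's inequalities, its first and second differentials have norm at most $\exp O(m)$ for $\|t\|\le3/4$.

By Lemma 7.3, the product of the singular values of the differential at $t^*$ is at least $\exp(-O(m^3))$. Hence the largest $m/2$ of them are at least $\eta=\exp(-B_2m^2)$, for some constant $B_2\ge1$.

Take the ball of radius $\eta^2$ about $t^*$ in the corresponding affine subspace of dimension $m/2$. On this ball $|\Phi(t)-\Phi(t')|\ge\eta|t-t'|/2$. By comparison of volumes, the ball contains an $\eta^3$-separated set of at least $\eta^{-m/2}\ge\exp(m^3/2)$ points. Their images under $\Phi$ are $(\eta^4/2)$-separated.

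To each of these points $t$ attach the word $w=w(t_{n-1})\cdots w(t_0)$. On the disc $|x|\le\eta_0$ we have $|F_w|\le B\lambda^n$, so (7.1) gives
$$u_w=\frac{U\circ F_w-U(0)}{U'(0)\lambda^n}=h_t+O((2\lambda)^n).$$
Take for $n$ a large constant multiple of $m^2$. By Cauchy's inequalities, the functions $u_w$ are then $\exp(-O(m^2))$-separated in the supremum norm on the disc.

Since $u_w=(\bar U_w-\bar U_w(0))/\bar U_w'(0)$, the bounds (3.1) give the same order of separation for the $\bar U_w$ on the disc. Lemma 2.1 (a) transfers it to the supremum norm on $X$. The $\bar U_w$ are uniformly Lipschitz, so they are also $\exp(-O(m^2))$-separated in $L^2$.

The words have length $O(m^2)$. Lemma 5.2 therefore yields
$$N(\exp(-Bm^2))\ge\tfrac12\exp(m^3/2).$$
Since $N(\varepsilon)$ is non-increasing in $\varepsilon$, the lower bound follows. ∎
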